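# Spurious Valleys in Post-Nonlinear Multiview Analysis: An Exact Worst-Case Channel Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—Post-nonlinear multiview analysis recovers the components shared by two views whose channels suffer unknown scalar distortions. Lyu and Fu showed that exact solutions of a matching criterion remove the distortions, even when the latent components are dependent. We determine how far this guarantee extends from global solutions to descent. We study the noiseless population criterion with generic mixing matrices, at all sizes covered by their theorem. Let there be $K$ shared components, and let view $q$ have $M_q$ channels and $R_q$ private components. If the learned transforms need not be invertible, the criterion has no spurious valleys, for all invertible distortions and all latent laws with finite nonsingular covariance, exactly when**
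$$\min\{M_1-KR_1,\ M_2-KR_2,\ M_1+M_2-K(K+R_1+R_2)\}\ge K(K+1)/2 .$$
**If the transforms must be invertible, spurious valleys can occur at every size. In both negative results, the latent density is smooth and positive, the valley contains the linear CCA solution, and its points have arbitrarily small cost but nearly maximal subspace error.**

***Index Terms*—Multiview analysis, post-nonlinear mixtures, identifiability, optimization landscape, block coordinate descent**

## I. Introduction

Two sensor arrays observing one scene usually record a common signal together with interference of their own. Canonical correlation analysis (CCA) separates the two when the mixing is linear, however strong the interference [3]. Lyu and Fu [1], [2] extended this property to channels with unknown nonlinear distortions. They learn one transform per channel so that linear combinations of the transformed views agree. Their identifiability theorem requires no statistical independence. To find the transforms, they use neural networks and block coordinate descent (BCD).

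Later work gave finite-sample bounds [4], a single-view criterion [5], and guarantees under general nonlinear mixing [6]–[8]. These results describe global optimizers. They leave open whether descent can reach one.

The same objective appears in psychometrics as OVERALS with single transformations [9]. With one output and no monotonicity constraint, it reduces to an eigenproblem, as in [10]. Local minima caused by monotonicity have been reported for the related regression problem [11]. Our viewpoint is that of Venturi, Bandeira and Bruna [12], who studied spurious valleys of neural networks under worst-case data distributions. We know of no earlier characterization of the sizes at which the multiview criterion has such valleys.

We give this characterization for the population criterion with generic mixing, throughout the range of sizes in [1]. For two views of equal size, identification is possible with $K+R$ channels per view. Excluding spurious valleys for every nondegenerate latent law takes exactly
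$$M\ge KR+(3K^2+K)/4$$
channels, and it also requires dropping the invertibility constraint. Below the threshold, we construct instances on which BCD started from linear CCA fails even if every block is solved globally. When $M\le KR$, valleys also occur with nearly independent, nearly Gaussian latent components under strong interference.

## II. Background

### A. The Post-Nonlinear Multiview Model

The model of [1] is
$$y^{(q)}=g^{(q)}\big(A^{(q)}[s^\top,(c^{(q)})^\top]^\top\big),\qquad q=1,2. \tag{1}$$
Here $s\in\mathbb R^K$ is shared, $c^{(q)}\in\mathbb R^{R_q}$ is private, and $g^{(q)}$ applies a continuous, strictly monotone function to each of the $M_q$ channels. Throughout, $K\ge1$ and the sizes are those of [1, Theorem 1]:
$$K+R_q\le M_q\le R_q(R_q+1)/2. \tag{2}$$

Put $z=(s,c^{(1)},c^{(2)})\in\mathbb R^n$, where $n=K+R_1+R_2$. Index the channels of the two views by disjoint sets $I_1,I_2$. Then $y_m=g_m(x_m)$ with $x_m=a_m^\top z$, where $a_m$ is a zero-padded row of $A^{(q)}$. Let $\bar a_m\in\mathbb R^{R_q}$ be its private part. "Almost every $A$" refers to Lebesgue measure on the pair $(A^{(1)},A^{(2)})$.

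### B. The Matching Criterion

The learner chooses scalar transforms $f=(f_m)$ and a matrix $B=[B^{(1)},B^{(2)}]$ with columns $b_m\in\mathbb R^K$. With $h_m=f_m\circ g_m$, the centered outputs are
$$u^{(q)}=\sum_{m\in I_q}b_m\big(h_m(x_m)-\mathbb Eh_m(x_m)\big).$$
The population form of the matching term in [1, Eq. (6)] is
$$\mathcal L(U,B,f)=\sum_{q=1}^2\mathbb E\|U-u^{(q)}\|^2,\qquad \mathbb EU=0,\quad \mathbb EUU^\top=I.$$
For fixed $f$ this is a linear CCA problem, so we study
$$J(f)=\min_{U,B}\mathcal L(U,B,f).$$
If both transformed views have covariance of rank at least $K$, then $J=\sum_{k\le K}(1-\rho_k)$, where the $\rho_k$ are their canonical correlations. This is half the minimum over $B$ of the centered, whitened criterion [1, Eq. (4)].

It is convenient to eliminate $U$. Put $d=u^{(1)}-u^{(2)}$ and $\Sigma=\operatorname{Cov}u^{(1)}+\operatorname{Cov}u^{(2)}$. When $\Sigma\succ0$, define
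$$F(B,f)=\operatorname{tr}(\Sigma^{-1}\operatorname{Cov}d).$$
Lemma 1 shows that $J(f)=\min_BF(B,f)$ whenever some $B$ has $\Sigma\succ0$. The *outputs of $f$* are those of any minimizing $B$.

As in [1], error is measured by the subspace distance $\operatorname{dist}(u,s)\in[0,1]$. It is the sine of the largest principal angle between the spans of the centered entries of $u$ and $s$ in $L^2$.

## III. Landscape Analysis

### A. Spurious Valleys

Let $\mathcal F$ consist of all $f$ whose entries are continuous and satisfy $\mathbb Ef_m(y_m)^2<\infty$, with the $L^2$ topology. Let $\mathcal F_{\rm inv}\subset\mathcal F$ consist of those with every $f_m$ invertible, that is, strictly monotone. The following definition is adapted from [12].

**Definition 1 (Spurious Valley)** *A spurious valley in $\mathcal G\in\{\mathcal F,\mathcal F_{\rm inv}\}$ is a path component of a set $\{f\in\mathcal G:J(f)<\alpha\}$ that contains no zero of $J$.*

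The choice $f=g^{-1}$ has zero cost. Linear CCA corresponds to $f=\mathrm{id}$.

### B. The Channel Threshold

Define
$$e=\min\{M_1-KR_1,\ M_2-KR_2,\ M_1+M_2-Kn\}. \tag{3}$$

**Theorem 1 (Existence of Valleys)** *Assume (2), and consider either of the following cases:*

*(a) $\mathcal G=\mathcal F$ and $e<K(K+1)/2$;*

*(b) $\mathcal G=\mathcal F_{\rm inv}$, with any $e$.*

*For almost every $A$ and every $\eta\in(0,1/2)$, there are smooth distortions with $|g_m'-1|<\eta$, a latent law with finite variance and a smooth positive density on $\mathbb R^n$, and a level $\alpha<\eta$ with the following property. The identity lies in a spurious valley in $\mathcal G$ at level $\alpha$, and the outputs of every $f$ in this valley satisfy*
$$\operatorname{dist}(u^{(q)},s)>1-\eta,\qquad q=1,2.$$

**Theorem 2 (Absence of Valleys)** *Assume (2) and $e\ge K(K+1)/2$. For almost every $A$, all distortions in (1), and every latent law with finite nonsingular covariance, there is no spurious valley in $\mathcal F$. Every component of $\{J<\alpha\}$ contains a point at which all $f_m\circ g_m$ are nonzero linear functions.*

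The proofs are in Appendices B and C. Three remarks are in order.

First, the instances in Theorem 1 are identifiable. Their densities are positive, so they meet the "ubiquitously unanchored" condition of [1], and every zero of $J$ recovers the shared subspace.

Second, the count has a simple origin. Adding $\gamma_mx$ to $h_m$ moves all $K$ outputs with a single parameter. Keeping the interference out of view $q$ imposes $KR_q$ equations, and moving both views equally imposes $K^2$ more. What remains is a space of moves $u^{(q)}\mapsto u^{(q)}+\Theta s$, of dimension $e$ when $0\le e\le K^2$. These moves affect $F$ only through the symmetric matrix $\Sigma$, which has $K(K+1)/2$ free entries. That many moves always allow descent. Theorem 1 shows that with even one fewer, arbitrary nonlinear changes of $f$ cannot make up the deficit.

Third, both regimes occur within (2). For $K=2$, $R_1=R_2=5$ and $M_1=M_2=M$, valleys in $\mathcal F$ can occur for $7\le M\le13$ and cannot for $M=14,15$. For $K=2$ and $R_1=R_2=3$, the values simulated in [1], every size allowed by (2) is below the threshold.

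### C. A Nearly Gaussian Example

The laws in Theorem 1 concentrate near a curved surface. Further below the threshold, very weak dependence suffices.

**Theorem 3 (Strong Interference)** *Assume (2) and $M_q\le KR_q$ for at least one $q$. For almost every $A$, all bounded distortions in (1), and every $\eta\in(0,1)$, there is a law for $(c^{(1)},c^{(2)})$ with the following properties.*

1. *Each $c^{(q)}$ is standard Gaussian, and the joint density is within a factor $1\pm\eta$ of the standard Gaussian density.*
2. *Let $s\sim\mathcal N(0,\varepsilon^2I)$ be independent of the interference. For all small $\varepsilon>0$, the identity lies in a spurious valley in $\mathcal F$. Throughout this valley, all canonical correlations between either output and $s$ are below $\eta$.*

This covers $g_m=\tanh$ and all square mixing systems in (2) with $K\ge2$. The proof is in Appendix D.

## IV. Implications for Implementation and Algorithm

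The implementation in [1] adds a nonnegative reconstruction penalty to $\mathcal L$. Initialize it at linear CCA with identity encoder and decoder, so that the penalty vanishes. Any continuous trajectory that does not increase the total objective then stays in the valley of Theorem 1. This holds for every penalty weight and every $L^2$-continuous parametrization of a subset of $\mathcal G$ containing the identity.

Exact block updates may move $f$ discontinuously. Below the threshold they fail as well.

**Corollary 1 (Exact BCD)** *The instance in Theorem 1(a) can be chosen with the following property. Let $(U_j,B_j,f_j)$ be any sequence with $f_0=\mathrm{id}$ and $\mathcal L<\alpha$ throughout, in which each step leaves either $U$ or $(B,f)$ unchanged. Then $\operatorname{dist}(u_j^{(q)},s)>1-\eta$ for all $j$ and $q$.*

These are worst-case population statements. They do not cover random restarts or steps that raise the cost above $\alpha$. Theorem 2 provides paths, with $(U,B)$ re-optimized along them, and does not assert that a given algorithm follows one.

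## V. Conclusion

For generic mixing and the sizes in (2), the distribution-free guarantee of [1] extends to the absence of spurious valleys exactly when invertibility is relaxed and $e\ge K(K+1)/2$. The threshold for mutually independent latent components remains open.

## Appendix A: Preliminaries

The *output space* of $(B,f)$ is the span of the $K$ pairs $(u_k^{(1)},u_k^{(2)})$ in $L^2\times L^2$. The value $F(B,f)$ is the trace, on this space, of the quadratic form $\|w_1-w_2\|^2$.

**Lemma 1** *(i) If $\Sigma\succ0$, then $\min_{U,C}\mathcal L(U,CB,f)=F(B,f)$, where $C$ ranges over $K\times K$ matrices. Hence $J(f)=\min_BF(B,f)$ if some $B$ has $\Sigma\succ0$. Such a $B$ exists whenever $J(f)<K$.*

*(ii) Let $\alpha<K$, let $f_t$ be a path in $\{J<\alpha\}$, and let $F(B,f_0),F(B',f_1)<\alpha$. Then a path in $\{F<\alpha\}$ starts at $(B,f_0)$, traverses $f_t$ with pauses, and ends with the output space of $(B',f_1)$.*

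*Proof:* (i) Normalize $\Sigma=I$ and put $\bar u=u^{(1)}+u^{(2)}$. Minimizing over $C$ gives $2K-\|\mathbb E\bar uU^\top\|_F^2$. Its minimum over $U$ is $2K-\mathbb E\|\bar u\|^2=\mathbb E\|d\|^2$. The matrices $B$ with $\Sigma\succ0$ are dense if one exists. If none exists, the covariance ranks $r_q$ of the transformed views satisfy $r_1+r_2<K$, so $J\ge2K-r_1-r_2>K$.

(ii) By compactness, $[0,1]$ splits into finitely many intervals, on each of which one fixed matrix has $F<\alpha$. It remains to switch matrices at a fixed $f$.

For fixed $f$, the output spaces form a finite-dimensional Grassmannian. A local minimizer of the trace is an invariant subspace. It uses the smallest eigenvalues, since otherwise rotating one eigenvector lowers the trace. Thus all local minimizers are global, and they form a connected set. Every component of an open sublevel set contains a local minimizer, so each such set is path connected. ∎

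For $\gamma\in\mathbb R^{M_1+M_2}$, define
$$T_q\gamma=\sum_{m\in I_q}\gamma_mb_ma_m^\top,\qquad \mathcal T_q=\{\Theta\in\mathbb R^{K\times K}:[\Theta,0]\in\operatorname{range}T_q\},\qquad \mathcal T=\mathcal T_1\cap\mathcal T_2.$$

**Lemma 2** *For almost every $A$, any $K+R_q$ rows of $A^{(q)}$ are independent, and so are the matrices $\bar a_m\bar a_m^\top$, $m\in I_q$. Moreover, the following hold on a nonempty Zariski-open set of "admissible" matrices $B$, which is invariant under nonzero column scalings.*

*(i) Any $K$ columns of $B^{(q)}$ are independent, as are any $\min(M_q,KR_q)$ of the matrices $b_m\bar a_m^\top$, $m\in I_q$.*

*(ii) Either $T_q$ is injective on $\mathbb R^{I_q}$, or $\mathcal T_q=\mathbb R^{K\times K}$. Also, $\dim\mathcal T\ge\min(e,K^2)$.*

*(iii) If $\mathcal E$ is a set of at least $e$ positions in a $K\times K$ matrix, no nonzero element of $\mathcal T$ vanishes on $\mathcal E$.*

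*Proof:* Each assertion follows from finitely many polynomial matrices in $(A,B)$ having full rank. It therefore suffices to give one example for each. The claim about squares follows from (2), because squares span the symmetric matrices.

Taking $b_m$ and $a_m$ to be coordinate vectors makes the $b_ma_m^\top$ arbitrary matrix units in the columns of view $q$. This gives (i) and $\operatorname{rank}T_q=\min(M_q,K(K+R_q))$. With $t_q=M_q-KR_q$, we get $\dim\mathcal T_q\ge\min(t_q,K^2)$. Since $e=\min(t_1,t_2,t_1+t_2-K^2)$, (ii) follows.

For (iii), suppose first that $t_q\le|\mathcal E|$ for some $q$. Place the units of view $q$ at distinct positions in its private columns or in $\mathcal E$. Those entries of $T_q\gamma$ then determine $\gamma$ on $I_q$.

Otherwise, $t_1,t_2>|\mathcal E|\ge t_1+t_2-K^2$. Choose sets $\mathcal E_q$ of $t_q$ positions with $\mathcal E_1\cap\mathcal E_2=\mathcal E$. Let the units of view $q$ fill its private columns and $\mathcal E_q$. Then $\gamma\mapsto(T_1\gamma-T_2\gamma,\ (T_1\gamma)|_{\mathcal E})$ is injective. In either case, injectivity implies (iii). ∎

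Fix such an $A$ from now on. Let $N$ be the standard Gaussian law on $\mathbb R^n$. For a function $\phi_m$ of $x_m$, let $\phi_m^\perp$ be its part orthogonal to affine functions in $L^2(N)$.

**Lemma 3** *There is $c_0>0$ such that $\|\sum_m\phi_m(x_m)\|_N^2\ge c_0\sum_m\|\phi_m^\perp\|_N^2$.*

*Proof:* Let $C$ be the correlation matrix of the $x_m$ under $N$. Hermite polynomials of different degrees in the standardized $x_m$ are orthogonal. The normalized ones of degree $k$ have Gram matrix $C^{\circ k}$, the entrywise power. The matrices $a_ma_m^\top$ are independent by Lemma 2, so $C^{\circ2}\succeq c_0I$ for some $c_0>0$. For $k\ge2$, the Schur product theorem gives
$$C^{\circ k}-c_0I=(C^{\circ2}-c_0I)\circ C^{\circ(k-2)}\succeq0.$$
Summing over degrees proves the claim. ∎

## Appendix B: Proof of Theorem 1 and Corollary 1

We plant a false solution that matches the views exactly on a surface. We then show that all low-cost points near it reduce to a finite-dimensional family, on which we build a barrier. Put $\chi_m=1$ on $I_1$ and $\chi_m=-1$ on $I_2$.

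### Step 1: The False Matrix

Call $B$ *regular* if $\Lambda(B)=\sum_m\chi_mb_ma_m^\top$ has rank $K$ and the quadratic forms $(a_m^\top\zeta)^2$, over all $m$, are independent on $\ker\Lambda(B)$. Regularity is Zariski open, because a basis of the kernel can be chosen locally as a rational function of $B$.

Choose $v,v'\in\mathbb R^n$ with zero shared part, such that all $a_m^\top v$ and $a_m^\top v'$ are nonzero and their products take both signs on $I_1$. This is possible because the $\bar a_m$, $m\in I_1$, are pairwise nonparallel. Consider the linear space
$$\mathcal B=\Big\{B:\sum_{m\in I_q}b_ma_m^\top v=0,\ q=1,2\Big\}.$$

The space $\mathcal B$ contains an admissible matrix. Indeed, each block of an admissible matrix has a null vector without zero entries, so its columns can be rescaled to meet the constraint.

It also contains a regular matrix. Take $B^{(1)}A^{(1)}=[I,0]$ and $B^{(2)}=0$, so that $\ker\Lambda(B)=\{s=0\}$, and apply Lemma 2.

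Finally, the condition
$$[b_m]_1\,a_m^\top v'>0\qquad(m\in I_1) \tag{4}$$
defines a nonempty Euclidean-open subset of $\mathcal B$, by the choice of $v'$. Hence some $B^0\in\mathcal B$ is admissible, is regular, and satisfies (4). In this appendix, $T_q$ and $\mathcal T$ refer to $B^0$.

In case (a), put $\mathcal K=\mathcal T$. In case (b), put
$$\mathcal K=\{\Theta:[\Theta,0]=T_1\gamma\text{ for some }\gamma\text{ with all }\gamma_m\ge-2\}.$$
The latter set is bounded, since $(T_1\gamma)v'=0$ and (4) bound $\gamma$ on $I_1$.

### Step 2: A Finite-Dimensional Barrier

**Lemma 4** *There are a covariance matrix $\Xi\succ0$ for a pair $(w,s)\in\mathbb R^{2K}$, a matrix $D\succ0$, and a norm $|\cdot|$ on $\mathbb R^{K\times K}$ such that, with $\Phi(\Theta)=\operatorname{tr}[\operatorname{Cov}(w+\Theta s)^{-1}D]$,*
$$\Phi(\Theta)>\Phi(0)\quad\text{if }\Theta\in\mathcal K\text{ and }1\le|\Theta|\le2, \tag{5}$$
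$$\operatorname{dist}(w+\Theta s,s)>1-\eta\quad\text{if }|\Theta|\le2. \tag{6}$$

*Proof:* In case (b), choose the norm so that $|\Theta|<1$ on $\mathcal K$. Take $D=I$ and $\Xi=\operatorname{diag}(I,\xi I)$ with $\xi>0$ small.

In case (a), we have $K\ge2$, since $K=1$ forces $e\ge1$. Begin with white $w$ and $s$, and set
$$\mathbb Esw^\top=Y=\operatorname{diag}(\tfrac34,\dots,\tfrac34,\eta),\qquad D=\operatorname{diag}(1,\dots,1,K/\eta^2).$$
With $S=\Theta Y+Y\Theta^\top$, we have
$$\Phi(\Theta)=\operatorname{tr}D-\operatorname{tr}DS+\operatorname{tr}D(S^2-\Theta\Theta^\top)+O(\|\Theta\|^3).$$
Let $\mathcal U$ be the space of upper triangular matrices with $\sum_iD_{ii}Y_{ii}\Theta_{ii}=0$. On $\mathcal U$, the linear term vanishes and the quadratic term equals
$$\sum_iD_{ii}(4Y_{ii}^2-1)\Theta_{ii}^2+\sum_{i<j}\big[(D_{ii}+D_{jj})Y_{jj}^2-D_{ii}\big]\Theta_{ij}^2 .$$
Every bracket is positive. The constraint and Cauchy–Schwarz give $D_{KK}\Theta_{KK}^2\le\sum_{i<K}\Theta_{ii}^2$, so the first sum is at least $\frac14\sum_{i<K}\Theta_{ii}^2+4K\Theta_{KK}^2$. Thus $0$ is a strict local minimizer on $\mathcal U$. Also, $\operatorname{dist}(w,s)=\sqrt{1-\eta^2}>1-\eta$. For small $r>0$, (5) and (6) therefore hold with $\mathcal U$ in place of $\mathcal K$ and with the norm $\|\cdot\|_F/r$.

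We next move $\mathcal T$ close to $\mathcal U$. Conjugation by $P_L=\operatorname{diag}(L^{-1},\dots,L^{-K})$ multiplies $\Theta_{ij}$ by $L^{j-i}$. Call the highest nonzero diagonal of a matrix its leading part. Choosing a basis of $\mathcal T$ with independent leading parts shows that $P_L\mathcal TP_L^{-1}$ converges, as $L\to\infty$, to the span $\mathcal T_\infty$ of all leading parts.

Apply Lemma 2(iii) to the upper triangle with one diagonal position removed. This set has $K(K+1)/2-1\ge e$ positions. It follows that $\mathcal T_\infty$ is upper triangular, and that the space of its main diagonals contains no coordinate vector. That space is therefore orthogonal to some vector $\omega$ without zero entries. With $W=\operatorname{diag}(\omega_i/(D_{ii}Y_{ii}))$, we obtain $\mathcal T_\infty W\subseteq\mathcal U$.

Put $P=P_L$ and $Q=P_L^{-1}W$. For large $L$, compactness shows that (5) holds on $P\mathcal TQ$. Finally, replace $(w,s,D)$ by $(P^{-1}w,\ Qs,\ P^{-1}DP^{-\top})$ and use the norm $|\Theta|=\|P\Theta Q\|_F/r$. The new $\Phi$ at $\Theta$ equals the old $\Phi$ at $P\Theta Q$, and likewise for the distance. ∎

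Properties (5) and (6) survive positive rescalings of $\Xi$ and $D$, and small perturbations of $\Xi$.

### Step 3: The Distortions

Choose smooth, compactly supported curves $\tilde w,\tilde s:\mathbb R\to\mathbb R^K$ whose joint covariance is $\Xi$ when $t$ is uniform on $[0,1]$. Put $\tilde z=(\tilde s,0,0)$. Choose smooth, compactly supported functions $r_m$ with
$$\sum_{m\in I_q}b_m^0r_m=\tilde w,\qquad q=1,2.$$
Since $B^0\in\mathcal B$, we may add $(a_m^\top v)\psi(t)$ to every $r_m$, for any common function $\psi$. We use this freedom to make each $r_m-a_m^\top\tilde z$ nonaffine on $[0,1]$.

For small $\varepsilon>0$, define a curve and the distortions by
$$z(t)=tv+\varepsilon\tilde z(t),\qquad g_m(a_m^\top z(t))=t\,a_m^\top v+\varepsilon r_m(t).$$
Then $g_m$ is a smooth bijection of $\mathbb R$, and
$$g_m'(a_m^\top z(t))=1+\varepsilon\,\frac{(r_m-a_m^\top\tilde z)'(t)}{a_m^\top v}+O(\varepsilon^2)$$
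uniformly in $t$. Fix $\varepsilon$ so small that $|g_m'-1|<\eta$, each $g_m$ is nonaffine on $a_m^\top z([0,1])$, and $B^0\operatorname{diag}(g_m'(x_m))$ is regular for every $z\in\mathbb R^n$.

Put $w^{(q)}=\sum_{m\in I_q}b_m^0g_m(x_m)$, $w=w^{(1)}$, and $d_0=w^{(1)}-w^{(2)}$. By regularity, the Jacobian $\Lambda_z$ of $d_0$ has rank $K$ everywhere. Hence $Z=\{d_0=0\}$ is a smooth manifold. It contains the curve, along which $w^{(1)}=w^{(2)}=\varepsilon\tilde w$.

Choose a probability measure $\mu$ with a smooth, compactly supported density on $Z$, as follows. Split $z([0,1])$ into short consecutive subarcs of equal parameter length, and average densities that are positive exactly on thin connected neighborhoods of them. The positivity set $Z_0$ is then connected and contains the arc. Moreover, $\operatorname{Cov}_\mu(w,s)$ can be made arbitrarily close to $\varepsilon^2\Xi$. We may thus assume that it is nonsingular and that (5) and (6) hold under $\mu$. From now on, $\Phi$ is computed under $\mu$.

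Each $X_m=a_m^\top Z_0$ is an open interval. Regularity makes $(x_m,x_{m'})$ a submersion on $Z$ for $m\ne m'$. Under $\mu$, the variables $x_m$ and the pairs $(x_m,x_{m'})$ therefore have smooth, compactly supported densities $p_m$ and $p_{mm'}$, with $p_m>0$ on $X_m$.

### Step 4: All Exact Matches on the Surface

The next lemma adapts the second-derivative argument of [2] to a curved domain.

**Lemma 5** *Suppose that $\phi_m\in L^2_{\rm loc}(\mathbb R)$ and $\sum_m\chi_m\phi_m(x_m)=0$ holds $\mu$-almost everywhere. Then there are $\beta\in\mathbb R^K$ and affine functions $\ell_m$ such that*
$$\phi_m=(\beta^\top b_m^0)g_m+\ell_m\ \text{ a.e. on }X_m,\qquad \sum_m\chi_m\ell_m(x_m)=0\ \text{ on }\mathbb R^n.$$

*Proof:* Conditioning on $x_m$ gives
$$\chi_m\phi_m(x)p_m(x)=-\sum_{m'\ne m}\chi_{m'}\int p_{mm'}(x,x')\phi_{m'}(x')\,dx'.$$
So $\phi_m$ has a smooth version on $X_m$, and the relation holds everywhere on $Z_0$. Its gradient is normal to $Z$. Thus, for a smooth function $\beta$ on $Z_0$,
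$$\sum_m\chi_m\phi_m'(x_m)a_m=\Lambda_z^\top\beta(z). \tag{7}$$
Differentiating along $\zeta\in\ker\Lambda_z$ gives
$$\sum_m\chi_m\big(\phi_m''-(\beta^\top b_m^0)g_m''\big)(a_m^\top\zeta)a_m=\Lambda_z^\top\partial_\zeta\beta .$$
Take the inner product with $\zeta$. The right side vanishes, so regularity forces $\phi_m''=(\beta^\top b_m^0)g_m''$ for every $m$. It follows that $\partial_\zeta\beta=0$, and $\beta$ is constant on the connected set $Z_0$. Hence $\ell_m=\phi_m-(\beta^\top b_m^0)g_m$ is affine. By (7), $\sum_m\chi_m\ell_m(x_m)$ has zero gradient, and it vanishes on $Z_0$. ∎

In particular, $\operatorname{Cov}_\mu z\succ0$. Indeed, an affine function vanishing on $Z_0$ can be written as above with affine $\phi_m$. Since no $g_m$ is affine on $X_m$, we get $\phi_m=\ell_m$, so the function vanishes identically.

### Step 5: The Latent Law

Near a point of $Z_0$, the entries of $d_0$ form part of a coordinate system. Hence some smooth probability density $\nu$, compactly supported in the open set $\{z:x_m\in X_m\text{ for all }m\}$, has $\mathbb E_\nu d_0d_0^\top$ equal to a positive multiple of $D$. Rescale $D$ so that the two are equal.

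Let $\mu_\delta$ be the convolution of $\mu$ with a smooth density supported in the ball of radius $\delta$. The latent law is
$$\mathbb P_\delta=(1-\delta-\delta\tau)\mu_\delta+\delta\nu+\delta\tau N,$$
which has a smooth positive density.

Choose $\Phi_*>\Phi(0)$ strictly below the minimum of $\Phi$ on the compact, possibly empty, set in (5). Put $\alpha=\delta\Phi_*/2$. Since $d_0$ is Lipschitz and vanishes on $Z$,
$$\mathbb E_{\mathbb P_\delta}d_0d_0^\top=\delta D+\delta\tau\,\mathbb E_Nd_0d_0^\top+O(\delta^2).$$
At $(B^0,\mathrm{id})$ we also have $\Sigma\to2\operatorname{Cov}_\mu w$. We can therefore fix $\tau>0$ such that $F(B^0,\mathrm{id})<\alpha$ for all small $\delta$.

By Lemma 3, a sum $\psi$ of single-channel functions can be written with summands of $L^2(N)$ norm $O(\|\psi\|_N)$, after redistributing affine terms. The one- and two-channel densities of $\mu_\delta$ converge uniformly to those of $\mu$, with supports in a fixed compact set. Thus, for such sums,
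$$\|\psi\|_\mu\le C\|\psi\|_N,\qquad |\mathbb E_{\mathbb P_\delta}\psi\psi'-\mathbb E_\mu\psi\psi'|\le o(1)\|\psi\|_N\|\psi'\|_N \tag{8}$$
as $\delta\to0$.

### Step 6: All Low-Cost Points

**Lemma 6** *Let $\delta_j\to0$. Suppose that, under $\mathbb P_{\delta_j}$, the pair $(B_j,f_j)$ has $\Sigma_j\to2I$ and $\mathbb E\|d_j\|^2=O(\delta_j)$. Along a subsequence, there are $K\times K$ matrices $G,H$ such that:*

*(i) both $u_j^{(q)}$ are bounded in $L^2(N)$ and converge in $L^2(\mu)$ to $Gw+Hs$ plus a constant, and $\operatorname{Cov}_\mu(Gw+Hs)=I$;*

*(ii) $b_{m,j}h_{m,j}\to Gb_m^0g_m$ in $L^2(\mu)$, modulo affine functions of $x_m$;*

*(iii) $\liminf_j\mathbb E\|d_j\|^2/\delta_j\ge\operatorname{tr}(GDG^\top)$.*

*Proof:* Since $\mathbb P_\delta\ge\delta\tau N$, we have $\|d_j\|_N=O(1)$. Lemma 3 bounds all $(b_{m,j}h_{m,j})^\perp$. The affine parts of the two outputs differ by $O(1)$, and each private variable occurs in only one of them. Hence $u_j^{(q)}=\kappa_j+H_js+O(1)$ in $L^2(N)$. The normalization, (8), and $\operatorname{Cov}_\mu s\succ0$ bound $\kappa_j$ and $H_j$.

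We can therefore write $u_j^{(q)}=\sum_{m\in I_q}\phi_{m,j}(x_m)$, where $\phi_{m,j}$ is bounded in $L^2(N)$ and differs from $b_{m,j}h_{m,j}$ by an affine function. Pass to weak limits $\phi_m$. By (8), $\|d_j\|_\mu\to0$. Thus $\sum_m\chi_m\phi_m=0$ under $\mu$, and
$$\Big\|\sum_m\chi_m(\phi_{m,j}-\phi_m)\Big\|_\mu^2\to0.$$
Each cross term in this square tends to zero, because its factors are weakly null and the kernel $p_{mm'}$ defines a compact operator. (Compactness of such operators is also central to [10].) So $\phi_{m,j}\to\phi_m$ in $L^2(\mu)$.

Applying Lemma 5 row by row gives $\phi_m=Gb_m^0g_m+\ell_m$ on $X_m$. The sums of the $\ell_m$ over the two views agree on $\mathbb R^n$, so both equal $Hs$ plus a constant. Together with (8), this proves (i) and (ii).

On the support of $\nu$, the weak limit of $d_j$ is $Gd_0$. Now (iii) follows from $\mathbb P_\delta\ge\delta\nu$ and weak lower semicontinuity. ∎

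### Step 7: The Barrier

Regress $u^{(1)}$ on $(1,w,s)$ in $L^2(\mu)$, and let $\widehat G,\widehat H$ be the coefficients of $w,s$. Put $\theta=|\widehat G^{-1}\widehat H|$, with $\theta=\infty$ if $\widehat G$ is singular. The value $\theta$ depends only on the output space. It is continuous into $[0,\infty]$ wherever $[\widehat G,\widehat H]$ has rank $K$.

Similarly, regress $h_m$ on $(1,x_m,g_m)$ in $L^2(\mu)$, and let $\lambda_m$ be the coefficient of $g_m$. It is continuous in $f$.

We claim that, for all small $\delta$, every pair with $F(B,f)<\alpha$ has three properties.

1. The matrix $[\widehat G,\widehat H]$ has rank $K$.
2. If $\theta\le2$, then every $\lambda_m\ne0$, and $\operatorname{dist}(u^{(q)},s)>1-\eta$ for both $q$.
3. We have $\theta\notin[1,2]$. In case (b), this is asserted only when all $h_m$ are increasing and all $\lambda_m>0$.

Suppose that one property fails along a sequence $\delta_j\to0$. Normalize $\Sigma_j=2I$, so that $\mathbb E\|d_j\|^2<\delta_j\Phi_*$, and apply Lemma 6. Then $[\widehat G_j,\widehat H_j]\to[G,H]$, which has rank $K$. This proves property 1.

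If $\theta_j\le2$, a further subsequence gives $H=G\Theta$ with $|\Theta|=\lim\theta_j$, so $G$ is invertible. Lemma 6(ii) gives $\lambda_{m,j}b_{m,j}\to Gb_m^0\ne0$. By Lemma 6(i) and (8), both distances converge to the distance in (6). This proves property 2.

For property 3, divide $h_{m,j}$ by $\lambda_{m,j}$ and multiply $b_{m,j}$ by it. Then $b_{m,j}\to Gb_m^0$, and the regression reads
$$h_{m,j}=g_m+\gamma_{m,j}x_m+\text{constant}+o(1)\quad\text{in }L^2(\mu).$$
Since $\operatorname{Cov}_\mu z\succ0$, Lemma 6(i) yields
$$\sum_{m\in I_q}\gamma_{m,j}\,G^{-1}b_{m,j}a_m^\top\to[\Theta,0],\qquad q=1,2. \tag{9}$$

In case (a), if $T_q$ is injective, (9) bounds $\gamma_j$ on $I_q$, and its limit gives $\Theta\in\mathcal T_q$. Otherwise $\mathcal T_q$ is the whole space. So $\Theta\in\mathcal K$.

In case (b), $\operatorname{Cov}_\mu(h_{m,j},x_m)\ge0$ and $g_m'<2$ give $\gamma_{m,j}\ge-2$. Apply the first row of (9), with $q=1$, to $v'$. By (4), $\gamma_j$ is bounded on $I_1$, and again $\Theta\in\mathcal K$.

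In both cases, $G\operatorname{Cov}_\mu(w+\Theta s)G^\top=I$. Lemma 6(iii) then gives
$$\Phi(\Theta)=\operatorname{tr}(GDG^\top)\le\Phi_*.$$
This is impossible when $1\le|\Theta|\le2$, which proves the claim.

Fix $\delta$ small enough for the claim and for $\alpha<\eta$. Take any path from the identity in $\{f\in\mathcal G:J<\alpha\}$. Lift it by Lemma 1(ii), starting at $(B^0,\mathrm{id})$, where $\theta=0$ and all $\lambda_m=1$.

While $\theta\le1$, the $\lambda_m$ stay positive by property 2. In case (b), each $h_m$ stays increasing, because $\operatorname{Cov}(h_m,x_m)$ is continuous and nonzero on $\mathcal F_{\rm inv}$. By property 3, $\theta$ never reaches $1$. Property 2 gives the distance bound at the endpoint, for every $B$ with $F<\alpha$.

Finally, suppose that $J(f)=0$. Then $d=0$ almost everywhere, so both outputs are affine by Lemma 3. Being equal, they are an invertible affine image of $s$, at distance zero. Hence the component of the identity contains no zero of $J$. This proves Theorem 1. ∎

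*Proof of Corollary 1:* If $\mathcal L<\alpha$, each output is within $\sqrt\alpha$ of $U$. Thus $\Sigma=2I+O(\sqrt\alpha)$ and $\mathbb E\|d\|^2<2\alpha$, and Lemma 1 gives $F<\alpha$. The initial triple has $\theta<1$ by the argument above.

Suppose that, along some sequence $\delta_j\to0$, a step with fixed $U$ passes from $\theta<1$ to $\theta>2$. Lemma 6 applies to the pairs before and after the step. Their outputs differ by at most $2\sqrt\alpha$, so by (8) their limits $(G,H)$ agree. The first sequence shows that $G$ is invertible and $|G^{-1}H|\le1$, which contradicts $\theta>2$ for the second.

For small $\delta$ there is therefore no such step. Steps with fixed $(B,f)$ leave $\theta$ unchanged. Property 3 gives $\theta<1$ at every iteration, and property 2 completes the proof. ∎

## Appendix C: Proof of Theorem 2

Since $J$ is an infimum of continuous functions, $\{J<\alpha\}$ and its path components are open. Take a point $f$ of one component.

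We may assume that the $h_m(x_m)$ have covariance of rank at least $K$. To arrange this, add $tx_m$ to $K$ channels of one view. Their covariance determinant is a nonzero polynomial in $t$, so a small $t$ suffices.

Choose $B$ with $F(B,f)<\alpha$. After a small perturbation, $B$ is admissible and $D=\operatorname{Cov}d\succ0$. By Lemma 2, $\dim\mathcal T\ge K(K+1)/2$.

Choose a linear map $\Theta\mapsto\gamma(\Theta)$ on $\mathcal T$ with $T_q\gamma(\Theta)=[\Theta,0]$ for both $q$. Set $h_m^\Theta=h_m+\gamma_m(\Theta)x$. This adds the centered $\Theta s$ to both outputs and leaves $d$ unchanged. The resulting value of $F$ is
$$\varphi(\Theta)=\operatorname{tr}[\Sigma(\Theta)^{-1}D],\qquad \Sigma(\Theta)=\sum_q\operatorname{Cov}(u^{(q)}+\Theta s)\succeq D/2.$$

The function $\varphi$ has no local minimum on $\mathcal T$. Indeed, at any $\Theta$,
$$\Sigma(\Theta+t\Delta)=\Sigma(\Theta)+tS(\Delta)+2t^2\Delta\operatorname{Cov}(s)\Delta^\top,$$
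where $S$ maps $\mathcal T$ linearly into the symmetric matrices. If $S(\Delta)=0$ for some $\Delta\ne0$, then $\varphi$ strictly decreases along $\Delta$. Otherwise $S$ is onto, by dimension, and any $\Delta$ with $S(\Delta)=I$ is a descent direction.

Consequently, the component of $0$ in $\{\varphi<\alpha\}$ is unbounded. Choose $\Theta_j$ in it with $\|\Theta_j\|\to\infty$ and $\Theta_j/\|\Theta_j\|\to\Theta_\infty$. Positive scaling preserves $J$, so the points $h^{\Theta_j}/\|\Theta_j\|$ lie in the original component. They converge in $L^2$ to $h_m^\infty=\gamma_m(\Theta_\infty)x$.

The vector $\gamma(\Theta_\infty)$ is nonzero on each view and satisfies $\sum_{m\in I_q}\gamma_mb_m\bar a_m^\top=0$. By Lemma 2(i), it has at least $KR_q+1\ge K+R_q$ nonzero entries on $I_q$. Those channels determine $s$ linearly, so $h^\infty$ has zero cost.

A ball around $h^\infty$ thus lies in $\{J<\alpha\}$ and meets the original component, so it is contained in that component. The ball includes points at which every $h_m$ is linear and nonzero. ∎

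## Appendix D: Proof of Theorem 3

Assume $M_1\le KR_1$, and take an admissible $B^0$. Let $w^{(q)}$ be the centered version of $\sum_{m\in I_q}b_m^0g_m(\bar a_m^\top c^{(q)})$ for standard Gaussian $c^{(q)}$.

The private squares in Lemma 2 are independent. Hence Lemma 3 holds uniformly when $s$ is scaled by a small $\varepsilon\ge0$. No bounded $g_m$ in (1) is affine, so $\operatorname{Cov}w^{(q)}\succ0$. Whiten $w^{(q)}$ and absorb the whitening into $B^0$. The matrices $b_m^0\bar a_m^\top$, $m\in I_1$, remain independent.

Give the interference the density $1+\tau(w^{(1)})^\top w^{(2)}$ relative to the standard Gaussian. Since the $w^{(q)}$ are bounded and centered, property 1 holds for small $\tau\in(0,1)$.

Normalize outputs so that $\Sigma=2I$, and define
$$Y_q=\mathbb Eu^{(q)}(w^{(q)})^\top,\qquad Y=\tfrac12(Y_1+Y_2),\qquad \Delta^2=K-\|Y\|_F^2.$$
Then $\Delta$ is the chordal distance between the output space and the span of the pairs $(w_k^{(1)},w_k^{(2)})$. After a common rotation, $\|u^{(q)}-w^{(q)}\|\le2\Delta$ in $L^2$.

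**Bounded channel contributions.** We claim that there are $r,C>0$ such that $\varepsilon,\Delta\le r$ implies $\operatorname{tr}\operatorname{Cov}(b_mh_m)\le C$ for all $m\in I_1$. Otherwise, take a violating sequence with $\varepsilon,\Delta\to0$. Lemma 3 gives $b_mh_m^\perp-b_m^0g_m^\perp\to0$. After rescaling, $b_m\to b_m^0$ and $h_m^\perp$ is bounded.

Let $\gamma_m$ be the slope of the affine part of $h_m$. The private linear part of $u^{(1)}$ is $\sum_{m\in I_1}\gamma_mb_m\bar a_m^\top$, and it is bounded. Independence of the limiting matrices bounds $\gamma$, a contradiction.

**Negligible dependence on $s$.** For fixed $\omega\in L^2(c^{(1)})$ and $m\in I_1$, the operator
$$h\mapsto\mathbb E[h(x_m)\omega\mid s]-\mathbb E[h(x_m)\omega]$$
has norm tending to zero as $\varepsilon\to0$. Its norm is at most $\|\omega\|$, so by conditioning and approximation it suffices to treat a normalized Hermite polynomial $\omega$ of degree $k$ in $\bar a_m^\top c^{(1)}$.

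By the Hermite addition formula, the operator kills degrees at most $k$. For $i\ge1$, it sends degree $k+i$ to degree $i$ with a factor at most $\binom{k+i}{i}^{1/2}\rho^i\le(\sqrt{k+1}\,\rho)^i$. Here $\rho=O(\varepsilon)$ is the correlation of $x_m$ with its shared part. This proves the assertion.

**The barrier.** Apply the assertion with $\omega=1$ and with the entries of $w^{(1)}$. Conditioning on $s$ gives, uniformly over $\Delta\le r$,
$$F=K-\mathbb E(u^{(1)})^\top u^{(2)}=K-\tau\operatorname{tr}(Y_1^\top Y_2)+o(1)\ge K(1-\tau)+\tau\Delta^2-o(1).$$
At $(B^0,\mathrm{id})$, we have $\Delta\to0$ and $F\to K(1-\tau)$.

Take $r<1$ and $\alpha=K(1-\tau)+\tau r^2/2$. For small $\varepsilon$, no lifted path from $(B^0,\mathrm{id})$ in $\{F<\alpha\}$ reaches $\Delta=r$. By Lemma 1(ii), the component of the identity has positive cost throughout, and its outputs are within $2r$ of $w^{(q)}$ after rotation. Each $w^{(q)}$ is white and independent of $s$. Choosing $r$ small enough before choosing $\varepsilon$ proves property 2. ∎
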